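# Optimal Factors for Multi-class Bounds and Learning with Imperfect Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect labels can be used to bound the error of a multi-class classifier as soon as every diagonal entry of the mislabeling matrix exceeds the rest of its row by a gap $\delta>0$. The bound of Feofanov, Devijver and Amini needs no other condition on the matrix, but it may overestimate the error by a factor $1/\delta$. In this paper, we determine exactly how far this factor can be reduced for every $\delta<1/2$. The optimal factor $C^*$ is $(1+\delta)/(2\delta)$ when $\delta\le 1/3$, and it is the larger root of $C+1/C=1+1/(2\delta)$ when $\delta\ge 1/3$. Then, we show that the optimal factor for learning a randomized classifier is $(1+C^*)/2$. Both factors are attained with a number of true labels that does not depend on the hypothesis space. Below them, even the exact matrix and unlimited imperfect labels do not improve on the supervised worst-case rate.

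## 1 Introduction

We study multi-class problems in which a few examples have true labels and many have imperfect ones. Ideally, the imperfect labels would pay for the complexity of the hypothesis space, and the true labels would serve only to correct the noise.

Feofanov et al. (2021, 2024) follow this plan in their C-bound with imperfect labels (CBIL). They assume that each diagonal entry of the mislabeling matrix exceeds the other entries of its row, say by $\delta$. They never invert the matrix, and in return their correction may inflate the error by a factor $1/\delta$. They observe small gaps in their experiments and leave tighter bounds for future work. They also propose to use the bound for selecting a model and for learning a posterior.

In this paper, we find the limits of this approach. For $0<\delta<1/2$, let $\bar C>1$ solve $\bar C+1/\bar C=1+1/(2\delta)$, and put

$$C^*:=\min\Big\{\bar C,\ \frac{1+\delta}{2\delta}\Big\}.$$

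Call a factor *attainable* if, for every matrix with gap $\delta$, it can be guaranteed up to an arbitrarily small additive term, using a number of true labels independent of the hypothesis space. We prove two statements.

- The smallest attainable factor for **bounding** the errors of all hypotheses is $C^*$, which is about $1/(2\delta)$ for small gaps.
- The smallest attainable factor for **learning** a randomized classifier that competes with the best hypothesis is $(1+C^*)/2$, which is about $1/(4\delta)$.

Section 2 reviews earlier results, and Section 3 fixes the setting. The lower bounds are proved in Section 4. Section 5 derives inequalities between class distributions that produce almost the same imperfect labels, and Section 6 turns them into matching upper bounds. Section 7 gives a numerical example, and Section 8 lists open questions.

## 2 Related Work

The mislabeling model goes back at least to Chittineni (1980). An invertible matrix allows an unbiased correction of the loss (Natarajan et al., 2013; Patrini et al., 2017; van Rooyen and Williamson, 2018). The resulting guarantees depend on the norm of the inverse, which a gap below $1/2$ does not control.

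Chen et al. (2021) avoid inversion when the true label is deterministic and each diagonal entry is the largest in its column. Zhu et al. (2024) give minimax rates in terms of the agreement between the clean and noisy class probabilities. The row gap is used as a condition number for estimating the matrix by de Juan et al. (2026). Diakonikolas et al. (2025) use singular matrices to prove computational hardness. Under the row gap alone, the best guarantee we know is that of Feofanov et al., and we know of no earlier lower bound on its factor.

Several ideas below come from other settings. The link between approximation factors and concentrated null vectors is familiar from compressed sensing (Cohen et al., 2009). Mixtures obtained by minimax arguments improve optimal factors in density estimation (Bousquet et al., 2019) and under adversarial noise (Blanc, 2026). Spending the true labels on a single correction term is in the spirit of Angelopoulos et al. (2023).

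Our sampling lower bound uses the rare-points scheme of Ehrenfeucht et al. (1989). Our algorithm runs exponential weights (Freund and Schapire, 1997) with loss estimates adapted to the current weights, following Lattimore and Szepesvári (2020). Its dual condition resembles the analysis of Russo and Van Roy (2016). The new ingredients are the extremal matrices of Section 4 and the sharp inequalities of Section 5.

## 3 Framework and Definitions

Let $\mathcal Y$ be a set of $K$ classes, and let $\mathcal S_K$ be the simplex of distributions on $\mathcal Y$, with vertices $\mathbf e_c$. An example is a triple $(X,Y,\hat Y)$, where the imperfect label $\hat Y$ is independent of $X$ given $Y$. The mislabeling matrix $\mathbf P$ has entries $p_{i,j}=P(\hat Y=i\mid Y=j)$ and columns $\mathbf p_j$. It has *gap* $\delta$ if

$$p_{c,c}-p_{c,j}\ge\delta\qquad\text{for all }j\ne c.$$

We assume this throughout, with $0<\delta<1/2$. For larger gaps, $\delta>1/2$, the matrix is invertible by diagonal dominance.

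We observe $l$ triples $(X,Y,\hat Y)$ and $u$ pairs $(X,\hat Y)$, all drawn independently. The matrix is known, except in Section 6.4.

The hypothesis space $\mathcal H$ is a finite set of at least two classifiers, and $R(h):=P(h(X)\ne Y)$. Its members may themselves be majority votes. Conversely, each $h$ is the majority vote of a Dirac posterior, so our lower bounds apply to any bound that holds for all majority votes.

A randomized classifier $a:\mathcal X\to\mathcal S_K$ has error $R(a):=1-\mathbb E\,a_Y(X)$. The Gibbs classifier $G_Q$ of a posterior $Q$ is the case where $a(x)$ is the vector of class votes of $Q$.

A data-dependent function $U$ is a *$(C,\Delta)$-bound* if

$$R(h)\le U(h)\le C\,R(h)+\Delta\qquad\text{for all }h\in\mathcal H. \tag{1}$$

With $\delta_c:=p_{c,c}-\max_{j\ne c}p_{c,j}$, the correction of Feofanov et al. (2021, Section 5.2) is the middle term of

$$R(h)\le \mathbb E\,\frac{p_{h(X),h(X)}-\mathbb 1\{\hat Y=h(X)\}}{\delta_{h(X)}}\le \frac{R(h)}{\delta}.$$

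(CBIL) is an upper bound on this term. The right inequality is an equality for the columns $\mathbf e_1$, $(1-\delta)\mathbf e_1+\delta\mathbf e_2$, $\mathbf e_3$, with $h\equiv1$ and $Y\in\{1,3\}$.

Finally, $\bar C-(1+\delta)/(2\delta)=1/2-1/\bar C$. Hence $C^*=\bar C\le 2$ for $\delta\ge1/3$, and $C^*=(1+\delta)/(2\delta)\ge2$ for $\delta\le1/3$.

## 4 Lower Bounds

### 4.1 An Extremal Mislabeling Matrix

We first construct two class distributions that favor different classes and produce the same imperfect labels.

**Lemma 4.1.** *Let $1<C<C^*$, $r=1/C$ and $s=1-r$. There are a matrix $\mathbf P$ with gap $\delta$, three classes $0,+,-$, and $\eta^+,\eta^-\in\mathcal S_K$ with disjoint supports such that*

$$\mathbf P\eta^+=\mathbf P\eta^-,\qquad \eta^\pm_\pm=\max_c\eta_c^\pm=s.$$

*Proof.* Put $\alpha=\delta C$ and $b=\alpha-\delta=s\alpha$. The two terms defining $C^*$ give $2b+2r\delta<1$ and $\alpha+b<1$. Take $n\ge r/s$ so large that $\delta':=\delta+1/n$ satisfies $\delta'\le\alpha$ and $2b+2r\delta'\le1$.

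The classes are $0,+,-$ and two further blocks $J_+,J_-$ of size $n$. Let $\upsilon_\pm$ be uniform on $J_\pm$, and set

$$\theta=\frac{r\delta'}{1-2b-r\delta'}\in(0,1],\qquad \nu_\pm=\theta\upsilon_\pm+(1-\theta)\mathbf e_0 .$$

Define $\mathbf p_0=\mathbf e_0$ and

$$\mathbf p_\pm=\alpha\mathbf e_\pm+b\,\mathbf e_\mp+(1-\alpha-b)\nu_\mp,\qquad
\mathbf p_j=\delta'\mathbf e_j+b\,\mathbf e_\mp+(1-\delta'-b)\nu_\mp\quad(j\in J_\pm).$$

These are probability vectors. Rows $\pm$ have diagonal entry $\alpha$ and other entries at most $b$. Rows in $J_\pm$ have diagonal entry $\delta'$ and other entries at most $1/n$. Row $0$ has diagonal entry $1$ and other entries at most $1-\delta$. Thus $\mathbf P$ has gap $\delta$.

For $\eta^\pm=s\mathbf e_\pm+r\upsilon_\pm$, we obtain

$$\mathbf P\eta^\pm=b(\mathbf e_++\mathbf e_-)+r\delta'(\upsilon_++\upsilon_-)+(1-2b-2r\delta')\mathbf e_0,$$

which does not depend on the sign. ∎

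### 4.2 Limits of Bounding and Learning

**Theorem 4.2.** *Let $1\le C<C^*$. There are a matrix $\mathbf P$ with gap $\delta$ and a constant $\gamma>0$ with the following property. For all $N,l\ge1$, there are a space $\mathcal H$ of size $2^N$ and a family of distributions with matrix $\mathbf P$, all sharing the same law of $(X,\hat Y)$, such that:*

*(a) if a procedure returns a $(C,\Delta)$-bound with probability at least $3/4$ under every distribution of the family, then $\Delta\ge\gamma^2\min\{1,N/l\}$;*

*(b) for every learner returning a randomized classifier $a$, some distribution of the family satisfies*

$$\mathbb E\,R(a)\ge\frac{1+C}{2}\min_{h\in\mathcal H}R(h)+\gamma^2\min\{1,N/l\}.$$

*Proof.* Apply Lemma 4.1 with some $C_1\in(C,C^*)$, so that $r=1/C_1$. Put $\gamma=(1-Cr)/4$ and $\pi=\min\{1,\gamma N/l\}$.

Let $X=0$ with probability $1-\pi$, in which case $Y=0$. Otherwise, $X$ is uniform on $\{1,\dots,N\}$. For $\sigma\in\{+,-\}^N$, let $Y$ have law $\eta^{\sigma_i}$ given $X=i$. The law of $(X,\hat Y)$ does not depend on $\sigma$.

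For $\tau\in\{+,-\}^N$, let $h_\tau(0)=0$ and $h_\tau(i)=\tau_i$. Then

$$R_\sigma(h_\tau)=\pi\big(r+s\,|\{i:\sigma_i\ne\tau_i\}|/N\big).$$

Draw $\sigma$ uniformly, and let $I$ be the set of nonzero inputs among the $l$ triples. Each $i$ belongs to $I$ with probability at most $l\pi/N\le\gamma$. Given all the data, the signs outside $I$ are independent and uniform.

(a) Obtain $\sigma'$ from $\sigma$ by flipping the signs outside $I$. This preserves the joint law of the signs and the data. So, with probability at least $1/2$, the same $U$ satisfies Eq. (1) for both $\sigma$ and $\sigma'$. By Markov's inequality, $|I|\le3\gamma N$ with probability at least $2/3$. On an outcome where both events occur,

$$\pi(1-3\gamma)\le R_{\sigma'}(h_\sigma)\le U(h_\sigma)\le C\pi r+\Delta .$$

Therefore $\Delta\ge\gamma\pi\ge\gamma^2\min\{1,N/l\}$.

(b) At a nonzero input outside $I$, the class distribution given the data is $(\eta^++\eta^-)/2$, whose entries are at most $s/2$. On average over $\sigma$,

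$$\mathbb E\,R_\sigma(a)\ge\pi(1-\gamma)\frac{1+r}{2}\ge\frac{1+C}{2}\,\pi r+\gamma\pi .$$

Since $\min_hR_\sigma(h)=\pi r$, the claim follows. ∎

For any fixed $C>1$, the multiplicative Chernoff bound gives an additive term $O(\ln|\mathcal H|/l)$ from the true labels alone. Below the two thresholds, imperfect labels therefore leave the worst-case rate unchanged.

Assuming invertibility does not remove the obstruction. The matrix $(1-\tau)\mathbf P+\tau\mathbf I$ has gap $\delta$ and is invertible for small $\tau>0$. It changes the law of the data by at most $(l+u)\tau$ in total variation.

The construction also limits model selection. Take $N=\pi=1$ and no true labels. Every deterministic classifier has error $1$ under one of the two distributions, while the best error is $r$. So no rule that chooses a deterministic classifier from $\mathbf P$ and imperfect labels has a factor below $C^*$. This includes minimization of (CBIL).

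## 5 Class Distributions with Similar Imperfect Labels

In this section, we show that no matrix hides more than the one in Lemma 4.1.

A *family* is a finite collection of vectors $\eta^t\in\mathcal S_K$ with a probability vector of weights $(w_t)$. Its mean and its *dispersion* are

$$\mu:=\sum_tw_t\eta^t,\qquad \mathcal E:=\sum_tw_t\|\mathbf P(\eta^t-\mu)\|_1 .$$

We write $A\preceq B$ if $A\le B+L\mathcal E$ for a constant $L$ depending only on $\delta$. We also put

$$\beta_c:=p_{c,c}/\delta-1\ge0,\qquad \kappa:=\bar C-1,\qquad \Gamma:=\frac1\delta-2=\frac{2\kappa^2}{1+\kappa}.$$

### 5.1 Constraints from Rows and Columns

**Lemma 5.1.** *If $z\in\mathbb R^K$ has zero sum, then*

$$z_c\le\beta_c\sum_{j\ne c}(z_j)_++\|\mathbf Pz\|_1/\delta. \tag{2}$$

*If $a,b,e,\beta,\zeta\ge0$ and $a\le\beta b+e$, then*

$$\beta a\ge2\zeta(a-e)-\zeta^2b. \tag{3}$$

*Proof.* We have $(\mathbf Pz)_c=\delta z_c-\sum_{j\ne c}(\delta\beta_c-p_{c,j})z_j$, with $0\le\delta\beta_c-p_{c,j}\le\delta\beta_c$. This gives Eq. (2).

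Eq. (3) is clear if $\beta\ge2\zeta$. Otherwise, multiply the hypothesis by $2\zeta-\beta$ and use $\beta(2\zeta-\beta)\le\zeta^2$. ∎

Let $\Lambda:=3/\delta>6$. A mixture $\sum_t\xi_t\eta^t$ is *admissible* if $\xi$ is a probability vector with $\xi_t\le\Lambda w_t$ for all $t$. Let $M_c$ and $m_c$ be the largest and smallest $c$-th coordinates of admissible mixtures, and define

$$d_c:=M_c-m_c,\qquad D:=1-\sum_cm_c,\qquad \Psi:=\sum_c\beta_cd_c .$$

If the family has at most $\Lambda$ members and equal weights, every member is admissible.

**Lemma 5.2.** *Every family satisfies*

$$\Psi+\sum_cd_c\preceq D/\delta, \tag{4}$$

$$\Psi\preceq\Gamma D. \tag{5}$$

*Moreover, let $J$ be a set of $n$ classes, and let $\zeta>0$ satisfy $n\zeta^2/(1+\zeta)\ge\Gamma$. Then, with a constant that may also depend on $n$ and $\zeta$,*

$$\sum_{c\in J}d_c\preceq\frac{\zeta}{1+\zeta}\,nD. \tag{6}$$

*Proof.* Let $e_i=\Lambda\sum_tw_t|(\mathbf P(\eta^t-\mu))_i|$, so that $\sum_ie_i=\Lambda\mathcal E$. Every admissible $\eta$ satisfies $|(\mathbf P(\eta-\mu))_i|\le e_i$. Choosing one with $\eta_i=M_i$ gives

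$$p_{i,i}(M_i-\mu_i)\le e_i+\sum_{j\ne i}p_{i,j}(\mu_j-m_j).$$

Sum over $i$, using that the columns sum to one. Then repeat with maxima and minima exchanged. We obtain

$$\sum_ip_{i,i}d_i\preceq D,\qquad \sum_ip_{i,i}d_i\preceq\sum_id_i-D .$$

The left sides equal $\delta(\Psi+\sum_id_i)$. The first inequality is Eq. (4). Their combination with weights $1-\delta$ and $\delta$ is Eq. (5).

Now let $\eta,\eta'$ be admissible mixtures attaining $M_c$ and $m_c$. We have $\sum_{j\ne c}(\eta_j-\eta'_j)_+\le\sum_{j\ne c}(\eta_j-m_j)=D-d_c$, so Eq. (2) gives

$$d_c\preceq\beta_c(D-d_c). \tag{7}$$

With $d=\sum_{c\in J}d_c$, Eqs. (3) and (5) yield

$$2\zeta d-\zeta^2(nD-d)\preceq\Psi\preceq \frac{n\zeta^2}{1+\zeta}D .$$

This rearranges to Eq. (6). ∎

### 5.2 How Many Classes Can Be Likely

The next result covers small gaps. It is the source of the term $(1+\delta)/(2\delta)$.

**Proposition 5.3.** *Let $\delta\le1/3$ and $\lambda:=(C^*-1)/2=(1-\delta)/(4\delta)\ge1/2$. Consider a family with equal weights, indexed by a set $J$ of $n\ge2$ classes. Then, with a constant independent of $n$,*

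$$\frac1n\sum_{c\in J}\eta^c_c\preceq S_n:=\frac{\lambda n}{\lambda n+n-1}.$$

*Proof.* **Case $n=2$.** Let $J=\{1,2\}$, $\alpha_c=p_{c,c}$ and $Z=(\alpha_1+\alpha_2-1-\delta)_+$. The gap and the column sums show that

$$t_1:=\alpha_1-\delta-p_{1,2}-Z\ge0,\qquad t_2:=\alpha_2-\delta-p_{2,1}-Z\ge0 .$$

Put $\gamma_1=\alpha_2-Z$ and $\gamma_2=\alpha_1-Z$, which are both at least $\delta$. Let $f_y=\gamma_1p_{1,y}-\gamma_2p_{2,y}$. Then

$$F:=f_1-f_2=(\gamma_1+\gamma_2)(\delta+Z)+\gamma_1t_1+\gamma_2t_2 .$$

For $y\notin J$, we have $f_y\ge-\gamma_2(\alpha_2-\delta)$. Using $\alpha_1\alpha_2\le(\alpha_1+\alpha_2)^2/4$ and $C^*\ge2$, we get

$$f_1-f_y\le\alpha_1\alpha_2-Z^2+\gamma_2t_2\le(\gamma_1+\gamma_2)\frac{1+\delta+3Z}{4}+\gamma_2t_2\le\frac{C^*F}{2}.$$

The bound $f_1-f_y\le C^*F/2$ also holds for $y=2$. By symmetry, $f_y-f_2\le C^*F/2$ for all $y\ne2$. Therefore

$$F\le\frac{C^*F}{2}(2-\eta_1^1-\eta_2^2)+\langle f,\eta^1-\eta^2\rangle .$$

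The last term is at most $(F/\delta)\|\mathbf P(\eta^1-\eta^2)\|_1=2F\mathcal E/\delta$. Divide by $F$ and note that $S_2=1-1/C^*$.

**Case $n=3$.** This is Lemma A.2 in the appendix.

**Case $4\le n\le\Lambda$.** Let $\zeta=\lambda n/(n-1)$, so that $\zeta/(1+\zeta)=S_n$. Since $\Gamma=4\lambda-1$, the condition for Eq. (6) reads

$$(n-2)^2\zeta^2-(3n-4)\zeta+n\ge0 .$$

It holds because the discriminant is $-(n-4)(4n^2-9n+4)\le0$. As $nS_n\ge1$, we deduce

$$\sum_{c\in J}\eta_c^c\le1-D+\sum_{c\in J}d_c\preceq1-D+nS_nD\le nS_n .$$

**Case $n>\Lambda$.** Average the inequalities $\delta\eta^c_c\le(\mathbf P\mu)_c+\|\mathbf P(\eta^c-\mu)\|_1$ over $c\in J$. This bounds the left side of the claim by $1/3+\mathcal E/\delta$, and $S_n\ge1/3$. ∎

The following inequality will give the factor for bounding.

**Proposition 5.4.** *For every $\delta<1/2$, every equally weighted family $\eta^1,\dots,\eta^4$ and all classes $c\ne c'$,*

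$$(1-\eta^3_c)+(1-\eta^4_{c'})\preceq C^*\big[(1-\eta^1_c)+(1-\eta^2_{c'})\big].$$

*Proof.* For $\delta\le1/3$, bound the left side by $2$. Then apply Proposition 5.3 to $\eta^1,\eta^2$, whose dispersion is at most $2\mathcal E$.

For $\delta\ge1/3$, use Eq. (6) with $J=\{c,c'\}$ and $\zeta=\kappa$. It gives

$$d_c+d_{c'}\preceq\kappa\big[(D-d_c)+(D-d_{c'})\big].$$

It remains to note that $\eta^1_c-\eta_c^3\le d_c$ and $D-d_c\le1-M_c\le1-\eta_c^1$, and likewise for $c'$. ∎

### 5.3 An Inequality for the Gibbs Classifier

We now index the family by classes and think of the weights as class votes.

**Proposition 5.5.** *Every family indexed by $\mathcal Y$ satisfies*

$$1-\sum_cw_c\mu_c\preceq\frac{1+\bar C}{2}\,\rho,\qquad\text{where }\rho:=\sum_cw_c(1-\eta_c^c).$$

*Proof.* Define

$$A_c=w_c(\eta_c^c-\mu_c)_+,\qquad T_c=w_c\sum_{j\ne c}(\eta_j^c-\mu_j)_+,$$

$$V_c=\sum_tw_t(\eta_c^t-\mu_c)_+,\qquad s_c=(\eta^c_c-m_c)_+ .$$

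Let $A=\sum_cA_c$ and $T=\sum_cT_c$. The left side of the claim is at most $\rho+A$, so it suffices to prove $A\preceq\kappa\rho/2$. Lemma A.1 gives

$$d_c\ge4V_c,\qquad (w_cs_c+2A_c)^2\le2w_cs_cd_c. \tag{8}$$

First, $\sum_cV_c=A+T$, so Eq. (4) implies

$$\Psi+4A+4T\preceq(\Gamma+2)D. \tag{9}$$

Second, Eq. (2) gives $A_c\le\beta_cT_c+w_c\|\mathbf P(\eta^c-\mu)\|_1/\delta$. Apply Eq. (3) with $\zeta=\kappa$, use $d_c\ge4A_c$, and sum over $c$:

$$8\kappa A-4\kappa^2T\preceq\Psi. \tag{10}$$

Third, compare $\eta^c$ with an admissible mixture attaining $m_c$. By Eq. (2),

$$s_c\le\beta_c(1-\eta_c^c)+e_c,\qquad e_c:=\big(\|\mathbf P(\eta^c-\mu)\|_1+\Lambda\mathcal E\big)/\delta .$$

If $w_cs_c>0$, put $\chi=1+2A_c/(w_cs_c)\in[1,3]$. Eq. (8) says that $d_c\ge\chi^2w_cs_c/2$. Thus Eq. (3) with $\zeta=2\kappa/\chi$ gives

$$\beta_cd_c\ge2\kappa(w_cs_c+2A_c)-2\kappa^2w_c(1-\eta_c^c)-6\kappa w_ce_c .$$

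This also holds if $w_cs_c=0$, since then $A_c=0$. Summing, and using $\sum_cw_cs_c\ge D-\rho$, we get

$$2\kappa D+4\kappa A-2\kappa(1+\kappa)\rho\preceq\Psi. \tag{11}$$

Add Eqs. (9), (10), (11) and (5) with the respective weights $\kappa^2$, $1$, $\kappa(2+\kappa)$ and $1+2\kappa$. The terms in $\Psi$ and $T$ cancel. The coefficient of $D$ is $2\kappa^2(2+\kappa)$ on both sides. What remains is

$$4\kappa(2+\kappa)(1+\kappa)A\preceq2\kappa^2(2+\kappa)(1+\kappa)\rho,$$

that is, $A\preceq\kappa\rho/2$. ∎

## 6 Matching Upper Bounds

In this section, $\epsilon\in(0,1/2]$, $u\ge2$ and $\Delta_u:=\sqrt{\ln(|\mathcal H|/\epsilon)/u}$. Constants denoted by $c_\delta$ depend only on $\delta$.

### 6.1 Loss Correction Based on Votes

Let $\mathcal T$ be a finite set, and let $\mathcal F$ be a finite set of at least two maps $\mathcal X\to\mathcal T$. Let $\mathcal A$ be a polytope of actions, and let $\phi:\mathcal A\times\mathcal T\times\mathcal Y\to[-B,B]$ be affine in the action.

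For each weight vector $w$ on $\mathcal T$, we allow a set of actions $\mathcal A_w$. Either $\mathcal A_w=\mathcal A$ for all $w$, or $\mathcal A$ is the simplex on $\mathcal T$ and $\mathcal A_w=\{w\}$.

**Lemma 6.1.** *Suppose that for every family indexed by $\mathcal T$, some $a\in\mathcal A_w$ satisfies*

$$\sum_tw_t\sum_y\eta^t_y\,\phi(a,t,y)\le L\mathcal E. \tag{12}$$

*Put $B'=B+4L$. Then for every $w$ there are $a_w\in\mathcal A_w$ and $g_w:\mathcal T\times\mathcal Y\to[-B',B']$ such that, for all $t,y,i$,*

$$\phi(a_w,t,y)\le\sum_jp_{j,y}\,g_w(t,j),\qquad \sum_{t'}w_{t'}g_w(t',i)\le0. \tag{13}$$

*Moreover, with probability at least $1-\epsilon$, the output of Algorithm 1 satisfies*

$$\mathbb E_{X,Y}\,\phi(\bar a(X),f(X),Y)\le B'\sqrt{8\ln(|\mathcal F|/\epsilon)/u}\qquad\text{for all }f\in\mathcal F .$$

> **Algorithm 1.** Exponential weights with vote-dependent correction
>
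> **Input:** the matrix $\mathbf P$ and the pairs $(X_k,\hat Y_k)_{k\le u}$.
>
> **Initialization:** $Q_1$ is uniform on $\mathcal F$, and $\omega=\sqrt{2\ln|\mathcal F|/u}\,/B'$.
>
> **For** $k=1,\dots,u$:
> 1. Let $w_k(x)$ be the law of $f(x)$ for $f\sim Q_k$.
> 2. Solve the linear system (13) for $w=w_k(X_k)$, and put $Z_k(f)=g_w(f(X_k),\hat Y_k)$.
> 3. Set $Q_{k+1}(f)\propto Q_k(f)e^{\omega Z_k(f)}$.
>
> **Output:** $\bar a(x)=\frac1u\sum_ka_{w_k(x)}$.

*Proof.* Fix $w$. For vectors $v_t\in[-L,L]^K$ with mean $\bar v=\sum_tw_tv_t$, consider

$$\sum_tw_t\sum_y\eta_y^t\big[\phi(a,t,y)-\langle v_t-\bar v,\mathbf p_y\rangle\big].$$

The subtracted part equals $\sum_tw_t\langle v_t,\mathbf P(\eta^t-\mu)\rangle$, whose maximum over $(v_t)$ is $L\mathcal E$. The whole expression is affine in $(\eta^t)$ and affine in $(a,v)$. By Eq. (12) and the minimax theorem, some $(a,v)$ satisfies $\sum_tw_tb_t\le0$, where $b_t$ is the maximum of the bracket over $y$.

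Then $a_w=a$ and $g_w(t,i)=(v_t-\bar v)_i+b_t$ satisfy Eq. (13), and $|g_w|\le B'$. We use the solution of least Euclidean norm, which is a semialgebraic, hence measurable, function of $w$.

By Eq. (13), $\mathbb E_{f\sim Q_k}Z_k(f)\le0$. Hoeffding's lemma gives $\mathbb E_{Q_k}e^{\omega Z_k}\le e^{\omega^2B'^2/2}$. Multiplying over $k$, we find for every $f$ that

$$\sum_kZ_k(f)\le\frac{\ln|\mathcal F|}{\omega}+\frac{u\omega B'^2}{2}=B'\sqrt{2u\ln|\mathcal F|}.$$

By Eq. (13) again, the mean of $Z_k(f)$ given the past is at least $\mathbb E_{X,Y}\phi(a_{w_k(X)},f(X),Y)$. Apply the Azuma–Hoeffding inequality and a union bound over $f$. With probability at least $1-\epsilon$, the sum of these conditional means exceeds $\sum_kZ_k(f)$ by at most $B'\sqrt{2u\ln(|\mathcal F|/\epsilon)}$. Divide by $u$ and use that $\phi$ is affine. ∎

### 6.2 The Optimal Bound

To verify Eq. (12), we use the following notation. Given a family with mean $\mu$, put $e(\eta)=\|\mathbf P(\eta-\mu)\|_1$ and

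$$\underline r_c=\min_{\eta\in\mathcal S_K}\big[1-\eta_c+L_0e(\eta)\big],\qquad \overline r_c=\max_{\eta\in\mathcal S_K}\big[1-\eta_c-L_0e(\eta)\big].$$

These are the best and worst plausible errors of predicting class $c$. They satisfy $0\le\underline r_c\le1-\mu_c\le\overline r_c\le1$. For every $\eta$, the number $1-\eta_c$ lies within $L_0e(\eta)$ of the interval $[\underline r_c,\overline r_c]$.

Any equally weighted family has dispersion at most twice the average of $e$ over its members. Take $L_0$ to be twice a constant that is valid in Propositions 5.3 and 5.4. Applying these propositions to the optimizers above gives

$$\overline r_c+\overline r_{c'}\le C^*(\underline r_c+\underline r_{c'})\qquad(c\ne c'), \tag{14}$$

$$\frac1{|J|}\sum_{c\in J}(1-\underline r_c)\le S_{|J|}\qquad(\delta\le1/3,\ |J|\ge2). \tag{15}$$

**Theorem 6.2.** *There is a procedure that, with probability at least $1-\epsilon$, returns a $(C^*,\Delta)$-bound with*

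$$\Delta=c_\delta\Big(\Delta_u+\sqrt{\ln(1/\epsilon)/l}\Big).$$

*Proof.* Take $\mathcal T=\mathcal Y\times\{-,+\}$ and $\mathcal F=\{x\mapsto(h(x),\pm):h\in\mathcal H\}$. The actions are $a=(\ell,\psi)\in[0,2]^K\times[-1,1]^K$, and

$$\phi(a,(c,-),y)=\mathbb 1\{c\ne y\}-\ell_c-\psi_y,\qquad \phi(a,(c,+),y)=\ell_c+\psi_y-C^*\mathbb 1\{c\ne y\}.$$

Given a family, let $j$ maximize $\overline r_j-C^*\underline r_j$, and let $v$ be the positive part of this maximum. Write $v=\theta(\overline r_j-\underline r_j)$ with $\theta\in[0,1]$. By Eq. (14), $\overline r_c+v\le C^*\underline r_c$ for all $c\ne j$. Choose

$$\ell_j=\overline r_j,\qquad \ell_c=\overline r_c+v\quad(c\ne j),\qquad \psi_y=\theta(\mathbb 1\{y\ne j\}-\overline r_j).$$

We claim that any numbers $r_c\in[\underline r_c,\overline r_c]$ satisfy

$$r_c\le\ell_c+\theta(r_j-\overline r_j)\le C^*r_c .$$

For $c\ne j$, the middle term lies in $[\overline r_c,\overline r_c+v]$. For $c=j$, it is a convex combination of $r_j$ and $\overline r_j$, and it equals $\overline r_j-v+\theta(r_j-\underline r_j)\le C^*r_j$. This proves the claim.

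Given $\eta$, take $r_c$ to be the point of $[\underline r_c,\overline r_c]$ nearest to $1-\eta_c$. The claim gives $\sum_y\eta_y\phi(a,t,y)\le(1+C^*)L_0e(\eta)$ for every $t$. Hence Eq. (12) holds.

Run Algorithm 1 on half of the pairs, and write its output as $(\bar\ell(x),\bar\psi(x))$. With probability at least $1-\epsilon/2$, every $h$ satisfies

$$R(h)-c_\delta\Delta_u\le\mathbb E\,\bar\ell_{h(X)}(X)+\mathbb E\,\bar\psi_Y(X)\le C^*R(h)+c_\delta\Delta_u .$$

Estimate the first expectation on the remaining inputs, by Hoeffding's inequality and a union bound over $\mathcal H$. The second expectation does not depend on $h$, so the $l$ triples estimate it within $O(\sqrt{\ln(1/\epsilon)/l})$. Let $U(h)$ be the sum of the two estimates and of the three error terms. ∎

The true labels enter this bound through a single scalar mean. They are not needed to find the minimizer of $U$. That minimizer attains the factor $C^*$, which Section 4.2 showed to be optimal for deterministic selection without true labels.

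### 6.3 The Optimal Learner

**Theorem 6.3.** *Using only $\mathbf P$ and the $u$ pairs, one can learn a randomized classifier $\bar a$ and a posterior $Q$ such that each of the following holds with probability at least $1-\epsilon$:*

$$R(\bar a)\le\frac{1+C^*}{2}\min_{h\in\mathcal H}R(h)+c_\delta\Delta_u,\qquad R(G_Q)\le\frac{1+\bar C}{2}\min_{h\in\mathcal H}R(h)+c_\delta\Delta_u .$$

*Proof.* We use Lemma 6.1 with $\mathcal T=\mathcal Y$, $\mathcal F=\mathcal H$, $\mathcal A=\mathcal S_K$ and

$$\phi(a,c,y)=1-a_y-\frac{1+C}{2}\,\mathbb 1\{c\ne y\}.$$

For $C=\bar C$ and $\mathcal A_w=\{w\}$, Eq. (12) is Proposition 5.5. The output is then the vote vector of $Q=\frac1u\sum_kQ_k$. This proves the second statement, and also the first one when $\delta\ge1/3$.

Now let $\delta\le1/3$, $C=C^*=1+2\lambda$ and $\mathcal A_w=\mathcal A$. Given a family, put $s_c=1-\underline r_c$ and $J=\{c:s_c>\lambda/(1+\lambda)\}$. Define $b_c=1+\lambda-\lambda/s_c\in(0,1]$ on $J$, and $b_c=0$ elsewhere. If $n=|J|\ge2$, convexity of $1/s$ and Eq. (15) give

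$$\sum_cb_c\le n(1+\lambda)-\lambda n/S_n=1 .$$

The bound $\sum_cb_c\le1$ is clear for $n\le1$. So we can choose $a\in\mathcal S_K$ with $a_c\ge b_c$ for all $c$.

For every class $c$, we have $(1+\lambda-b_c)s_c\le\lambda$ and $\eta_c\le s_c+L_0e(\eta)$. Therefore

$$\sum_y\eta_y\phi(a,c,y)\le(1+\lambda-b_c)\eta_c-\lambda\le(1+\lambda)L_0e(\eta).$$

This proves Eq. (12). ∎

By Theorem 4.2, the first factor is optimal for every $\delta<1/2$. The Gibbs factor is optimal for $\delta\ge1/3$, and otherwise exceeds the optimum by less than $1/4$.

### 6.4 Estimation of the Mislabeling Matrix

**Proposition 6.4.** *If $\delta$ is known but $\mathbf P$ is not, and $l\ge2$, then Theorems 6.2 and 6.3 hold with the additional term $c_\delta\big(K+\sqrt{\ln(1/\epsilon)}\big)/\sqrt l$.*

*Proof.* Reserve half of the triples. Let $\hat W$ be their empirical law of $(\hat Y,Y)$, and let $\tau$ be its $\ell_1$ distance to the true law. By the Cauchy–Schwarz and McDiarmid inequalities, $\tau=O\big((K+\sqrt{\ln(1/\epsilon)})/\sqrt l\big)$ with probability at least $1-\epsilon/2$.

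Let $\pi$ and $\hat\pi$ be the true and empirical laws of $Y$. Choose $\hat{\mathbf P}$ to minimize $\sum_{i,y}|\hat\pi_y\hat p_{i,y}-\hat W_{i,y}|$ among mislabeling matrices with gap $\delta$. The value at $\mathbf P$ is at most $2\tau$. Hence $\sum_y\hat\pi_y\|\hat{\mathbf p}_y-\mathbf p_y\|_1\le4\tau$, and so $\sum_y\pi_y\|\hat{\mathbf p}_y-\mathbf p_y\|_1\le6\tau$.

Run Algorithm 1 with $\hat{\mathbf P}$. The only change in Lemma 6.1 is that the lower bound on the conditional mean of $Z_k(f)$ loses at most $6B'\tau$. ∎

## 7 Numerical Illustration

The following table compares the three factors.

| Gap $\delta$ | 0.45 | 0.4 | 1/3 | 0.2 | 1/7 | 0.05 |
|---|---|---|---|---|---|---|
| Feofanov et al., $1/\delta$ | 2.22 | 2.5 | 3 | 5 | 7 | 20 |
| Optimal bound, $C^*$ | 1.39 | 1.64 | 2 | 3 | 4 | 10.5 |
| Optimal learner, $(1+C^*)/2$ | 1.20 | 1.32 | 1.5 | 2 | 2.5 | 5.75 |

The worst case need not involve many classes. For $\delta=1/7$, take

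$$\mathbf P=\frac17\begin{pmatrix}4&3&0&0&3&3\\3&4&3&3&0&0\\0&0&2&0&1&1\\0&0&0&2&1&1\\0&0&1&1&2&0\\0&0&1&1&0&2\end{pmatrix},\qquad
\begin{aligned}\eta^+&=\tfrac18(6,0,1,1,0,0)^\top,\\ \eta^-&=\tfrac18(0,6,0,0,1,1)^\top.\end{aligned}$$

Then $\mathbf P\eta^+=\mathbf P\eta^-$. Predicting the first class has error $1/4$ under $\eta^+$ and error $1$ under $\eta^-$. The ratio is exactly $C^*=4$.

## 8 Conclusion and Future Work

We determined the optimal factors for bounding and for learning under a gap condition on the mislabeling matrix. For small gaps, the factor of Feofanov et al. can be divided by about two for the first task and by about four for the second. Going further requires, in the worst case, as many true labels as supervised learning, up to a constant.

Three questions remain open. First, our factors are worst cases over the number of classes, and their values for each fixed $K$ are not determined. Second, for $\delta<1/3$ we do not know whether the optimal learner can be a Gibbs classifier. Third, the cost $K/\sqrt l$ of estimating the matrix may not be optimal.

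## A Tools for Section 5

### A.1 Tools for Proposition 5.5

**Lemma A.1.** *The two inequalities in Eq. (8) hold.*

*Proof.* Let $I=\{t:\eta_c^t>\mu_c\}$ have total weight $p$. The coefficients $\xi_t=w_t(1+\theta(\mathbb 1\{t\in I\}-p))$ give a mixture whose $c$-th coordinate is $\mu_c+\theta V_c$. For $\theta=4(1-p)$ and for $\theta=-4p$, we have $0\le\xi_t\le5w_t$, so both mixtures are admissible. Hence $d_c\ge4V_c$.

For the second inequality, we may assume $w_cs_c>0$. Write $a=\eta^c_c-\mu_c$ and $b=\mu_c-m_c\ge0$, so that $s_c=a+b$. With $\chi=1+2a_+/s_c\le3$, we must show that $d_c\ge\chi^2w_cs_c/2$. If $a\le0$, then $\chi=1$ and $d_c\ge b\ge s_c$, which suffices.

Let $a>0$, which forces $w_c<1$. The mixture $\mu+\theta(\eta^c-\mu)$ is admissible for $-\theta_-\le\theta\le\theta_+$, where

$$\theta_+=\min\{1,5w_c\},\qquad \theta_-=\min\{5,\ w_c/(1-w_c)\}.$$

Thus $d_c\ge\theta_+a+b\ge\theta_+s_c$ and $b\ge\theta_-a$.

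If $w_c\le1/5$, then $d_c\ge5w_cs_c$, which suffices. Otherwise $d_c\ge s_c$, and $\chi\le1+2/(1+\theta_-)=\max\{4/3,\,3-2w_c\}$. In both cases of the maximum, $\chi^2w_c\le2$. ∎

### A.2 Tools for Proposition 5.3

**Lemma A.2.** *Proposition 5.3 holds for $n=3$.*

*Proof.* Let $J=\{1,2,3\}$. It suffices to find $\mathcal E_0(\delta)>0$ such that $\mathcal E<\mathcal E_0$ implies $\sum_{c\in J}\eta_c^c<3S_3$, since we can then take $L=1/\mathcal E_0$. Suppose instead that there is a sequence of matrices and families with $\mathcal E\to0$ and $\sum_{c\in J}\eta_c^c\ge3S_3\ge9/7$.

**Normalization.** Replace each $\eta^c$ by the member of the family with the largest $c$-th coordinate. Then subtract the coordinatewise minimum and divide by the remaining mass $D$. If $s_c$ denotes the new value of $\eta^c_c$, then

$$9/7\le3S_3\le1-D+D\sum_{c\in J}s_c .$$

This forces $D\ge1/7$ and $\sum_{c\in J}s_c\ge3S_3$. In particular, the dispersion still tends to zero. In the new family, every coordinate vanishes in some member, so $D=1$ and $d_c=s_c$ on $J$.

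Pass to a subsequence along which the entries $p_{c,c'}$ and $\eta^c_{c'}$ converge for $c,c'\in J$. The resulting inequalities below involve only these entries. We state them in the limit, where the error terms vanish. All sums run over $J$.

Put $r_c=1-s_c$. Eq. (7) gives $s_c\le\beta_cr_c$, so $r_c>0$. Define

$$t=\sum_cr_c,\qquad H=\sum_c\frac1{r_c}\ge\frac9t,\qquad \varepsilon_c=s_c\Big(\beta_c-\frac{s_c}{r_c}\Big)\ge0 .$$

Since $t\le3(1-S_3)=6/(3\lambda+2)$ and $1/\delta=1+4\lambda$, we have

$$t\le\frac{12}{7},\qquad \frac1\delta\le\frac8t-\frac53. \tag{16}$$

Eq. (5) gives

$$\frac1\delta\ge H+t-4+\sum_c\varepsilon_c. \tag{17}$$

Together, these imply $H+t-8/t\le7/3$.

**The three masses are large.** If some $r_c\ge2/3$, convexity gives $H\ge3/2+12/(3t-2)$. Then

$$6t(3t-2)\Big(H+t-\frac8t-\frac73\Big)\ge(3t-5)^2\Big(2t+\frac{11}3\Big)+\frac{13}3-2t>0,$$

which is a contradiction.

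If two of the $r_c$ sum to at least $11/9$, convexity gives

$$H+t-\frac8t\ge\frac{36}{11}+\frac1{t-11/9}+t-\frac8t .$$

The right side decreases on $(11/9,12/7]$, because $t^2/(t-11/9)^2>12>t^2+8$ there. Its value at $12/7$ exceeds $2.35>7/3$, which is again a contradiction.

Hence $s_c>1/3$ and $s_c+s_{c'}>7/9$ for $c\ne c'$. Expanding $(s_c-1/3)(s_{c'}-1/3)\ge0$ gives $s_cs_{c'}\ge4/27$, so

$$\frac{1-s_c-s_{c'}}{s_cs_{c'}}\le\frac32. \tag{18}$$

**Case 1: some member vanishes on both other classes of $J$.** Say $\eta^3_1=\eta^3_2=0$. For $c=1,2$, comparing row $c$ of $\mathbf P\eta^c$ and of $\mathbf P\eta^3$ gives

$$\delta(1+\beta_c)s_c\le s_3p_{c,3}+r_3\delta\beta_c .$$

With Eq. (18), this yields

$$\frac{p_{c,3}}{\delta}\ge\frac{s_c}{r_c}-\frac{1-s_c-s_3}{s_cs_3}\,\varepsilon_c\ge\frac{s_c}{r_c}-\frac32\varepsilon_c .$$

The third column sums to one, and $p_{3,3}/\delta\ge1/r_3$. So $1/\delta\ge H-2-\frac32\sum_c\varepsilon_c$. Combine this with Eq. (17), using the respective weights $2/5$ and $3/5$:

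$$\frac1\delta\ge\frac9t+\frac{3t}5-\frac{16}5\ge\frac8t+2\sqrt{3/5}-\frac{16}5>\frac8t-\frac53 .$$

This contradicts Eq. (16).

**Case 2: no member does.** Each class of $J$ vanishes in one of the two other members, and no member has two such zeros. After relabeling, $\eta^{c+1}_c=0$, with indices modulo $3$.

Let $n_c\le r_c$ be the mass of $\eta^c$ outside $J$, and let $\nu=\sum_cn_c\le t$. Within $J$, the vector $\eta^c-\eta^{c+1}$ is positive only at $c$. Thus Eq. (2) gives $s_c\le\beta_cn_c$.

Every class outside $J$ appears in at most two members, so the ranges $d_i$ of these classes sum to at least $\nu/2$. By Eq. (4) and the Cauchy–Schwarz inequality,

$$\frac1\delta\ge(3-t)+\frac{(3-t)^2}{\nu}+\frac\nu2 .$$

The right side decreases for $\nu\le t$, since $t\le\sqrt2\,(3-t)$. Therefore

$$\frac1\delta\ge\frac9t+\frac t2-3\ge\frac8t+\sqrt2-3>\frac8t-\frac53,$$

which contradicts Eq. (16) and completes the proof. ∎
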